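# Information about edge directions in Bayesian networks with exogenous variables: a comparison of the Bayesian and residual approaches

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-normal errors make the edge directions of a linear Bayesian network identifiable. Adjusting for exogenous variables averages over samples, and so moves the errors towards normality. We determine, for every design, how much information about direction survives the residual approach and the Bayesian approach with a known prior covariance. Let $H$ be the $n\times n$ matrix defining the adjustment, and let the error law be non-normal, with finite Fisher information and a Poincaré inequality. The Fisher information for reversing an edge, and the Kullback-Leibler divergence of the adjusted errors from normality, both have the exact order
$$N=\sum_{r=3}^{s}\frac{\kappa_r^2}{(r-1)!}\sum_{i,j}H_{ij}^{\,r}.$$
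Here $\kappa_r$ are the error cumulants, and $s$ is the first even order above two with $\kappa_s\ne0$. The constants depend only on the error law.

For well-conditioned networks on a fixed number of variables, the minimax edge strength for recovering the directed graph has order $N^{-1/2}$. For $p$ variables and bounded in-degree it has order $(\log p/N)^{1/2}$, provided $N\ge(\log p)^{s-1}$ and the errors are strongly log-concave with a Lipschitz score. Under a Gaussian design, orienting an edge of fixed strength takes of order $n^{2/3}$ residual degrees of freedom for skewed errors, and $n^{3/4}$ for symmetric errors with non-zero fourth cumulant.

## 1 Introduction

Kasza, Glonek and Solomon [10] gave two ways of estimating a Bayesian network from $n$ samples that are affected by $m$ exogenous variables. The Bayesian approach gives the exogenous effects a normal prior, and the residual approach projects them out. Kasza and Solomon [11] asked how much information the projection costs, and concluded that the cost is small when the errors are normal and $m$ is fixed. With normal errors, however, Markov equivalent graphs cannot be distinguished. The same holds in later Gaussian models for dependent samples [12]. For independent samples, non-normal errors identify the whole directed graph [15], also in high dimensions [16]. Both adjustments mix the samples, so both may destroy this information through a central limit effect. This paper determines how much of it remains.

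The problem calls for a central limit theorem for an arbitrary linear image of an independent sample, in a strong distance and with constants free of the dimension. Under a Poincaré inequality, Artstein, Ball, Barthe and Naor [3] bounded the divergence from normality of one weighted sum. Bobkov, Chistyakov and Götze [6] expanded the Fisher information of an equally weighted sum. The closest result known to us is that of Bubeck and Ganguly [7]. For a projection $H$ of rank $k$ they bound the divergence by a multiple of
$$k\min\{1,\ \max_iH_{ii}+n\max_{i\ne j}H_{ij}^2\},$$
which can tend to zero only if $k=o(n^{1/2})$. Assuming finite Fisher information where they assume finite divergence, we obtain matching upper and lower bounds for every $H$.

The sums $\sum H_{ij}^3$ and $\sum H_{ij}^4$ appear in Anscombe's estimates of skewness and kurtosis from residuals [2]; see also [14]. Our results show that finitely many such sums govern what any procedure can achieve.

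Section 2 sets out the model and the two approaches. Section 3 states the results, and Section 4 evaluates them for particular designs. The proofs of the theorems are in the appendices.

## 2 Learning Bayesian networks with exogenous variables

Let $\mathcal G$ be a directed acyclic graph on $X_1,\dots,X_p$, with parent sets $\mathrm{pa}(a)$. The vector $x_a$ of $n$ samples of $X_a$ satisfies
$$x_a=\sum_{c\in \mathrm{pa}(a)}\gamma_{ac}x_c+Qb_a+\psi_a^{1/2}\varepsilon_a ,$$
where $Q$ is a known $n\times m$ matrix. All the errors are independent, and the entries of $\varepsilon_a$ have a law $F_a$ with mean zero and variance one. We write $\Sigma$ for the covariance matrix of one sample when the effects $b_a$ are zero.

In the *residual approach*, $Q$ has rank $m<n$ and the $b_a$ are unrestricted. Let the columns of $P$ be an orthonormal basis of the orthogonal complement of the column space of $Q$. Put $A=P^T$ and $k=n-m$.

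In the *Bayesian approach*, the $b_a\sim N(0,\psi_aV)$ are independent of each other and of the errors, and $V$ is known. Put $A=H_V^{1/2}$ and $k=n$, where $H_V=(I+QVQ^T)^{-1}$.

In either case let $H=A^TA$, so that $H$ is $PP^T$ or $H_V$. These are the two matrices compared in [11]. The adjusted data $y_a=Ax_a$ satisfy
$$y_a=\sum_{c\in\mathrm{pa}(a)}\gamma_{ac}y_c+\psi_a^{1/2}\eta_a .$$
The $\eta_a$ are independent, and each has the form
$$Y=A\varepsilon+(I-AA^T)^{1/2}Z. \tag{1}$$
Here $\varepsilon$ has independent entries with a common law $F$, and $Z\sim N_k(0,I)$ is independent of $\varepsilon$. Thus $Y$ has mean zero and identity covariance matrix. Its normal part vanishes in the residual approach.

### Non-normal errors

Call a standardised law $F$ *regular* if it satisfies two conditions. First, it has an absolutely continuous density $f$ with $\int f'^2/f<\infty$. Second, it satisfies a Poincaré inequality, $\operatorname{var}u(\varepsilon_1)\le c_F\,Eu'(\varepsilon_1)^2$ for smooth $u$. The Laplace and logistic laws, gamma laws with shape greater than two, and finite normal mixtures are all regular once standardised. A regular law has a moment generating function near zero.

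Let $\kappa_r$ be the cumulants of a non-normal law $F$ with all moments finite, and let $s=s(F)$ be the least even $r\ge4$ with $\kappa_r\neq0$. Such an order exists. Otherwise the difference of two independent errors would have normal moments, hence be normal, and Cramér's theorem would make $F$ normal. For $r\ge3$ define
$$T_r=\sum_{i,j=1}^nH_{ij}^{\,r},\qquad N(H,F)=\sum_{r=3}^s\frac{\kappa_r^2\,T_r}{(r-1)!}.$$
Each $T_r$ is non-negative (Appendix A).

For regular $F$, let $f_Y$ be the density of (1) and put $g(y)=y+\nabla\log f_Y(y)$. We measure the non-normality of $Y$ by
$$\mathcal I(H,F)=E|g(Y)|^2,\qquad \mathcal D(H,F)=\mathrm{KL}\{f_Y\,\|\,N_k(0,I)\}.$$
Integration by parts gives $Eg(Y)=0$ and $E\{g(Y)Y^T\}=0$.

## 3 Comparison of approaches

We first explain what these quantities mean for networks. For $0<\theta<\pi/2$, consider the two networks
$$\begin{aligned}
X_1\to X_2:&\quad y_1=\eta_1,\quad y_2=y_1\sin\theta+\eta_2\cos\theta,\\
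X_2\to X_1:&\quad y_2=\eta_2,\quad y_1=y_2\sin\theta+\eta_1\cos\theta,
\end{aligned}\tag{2}$$
with all errors drawn from a regular law $F$. They have the same covariance matrix. Let $\mathbb P_t$ be the law of
$$O_t\eta=(\eta_1\cos t+\eta_2\sin t,\ \eta_2\cos t-\eta_1\sin t).$$

**Lemma 3.1.** *(a) For any network with regular errors, the Kullback-Leibler divergence of the law of $(y_1,\dots,y_p)$ from the normal law with the same coefficients and variances is $\sum_a\mathcal D(H,F_a)$.*

*(b) One invertible linear map takes the two laws in (2) to $\mathbb P_0$ and $\mathbb P_\theta$. For every Borel set $\mathcal A$ and every $t$,*
$$\mathbb P_t(\mathcal A)-\mathbb P_0(\mathcal A)=\int_0^tE\{U\,1_{\mathcal A}(O_u\eta)\}\,du,\qquad U=\langle\eta_1,g(\eta_2)\rangle-\langle\eta_2,g(\eta_1)\rangle, \tag{3}$$
*where $EU=0$ and $EU^2=2\,\mathcal I(H,F)$.*

*Proof.* The map from $(y_a)$ to $(\eta_a)$ is invertible and the $\eta_a$ are independent, which gives (a).

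For (b), use the map $(y_1,y_2)\mapsto(y_1,(y_2-y_1\sin\theta)/\cos\theta)$. The group $O_t$ has generator $\langle\eta_2,\nabla_1\rangle-\langle\eta_1,\nabla_2\rangle$. Integration by parts gives
$$\frac{d}{dt}E\varphi(O_t\eta)=E\{U\varphi(O_t\eta)\}$$
for smooth, compactly supported $\varphi$. Both sides of (3) are finite signed measures, so (3) follows. The cross term in $EU^2$ vanishes because $E\{g(Y)Y^T\}=0$. ∎

Reversing an edge therefore rotates the adjusted errors, and the Fisher information for the rotation is $2\mathcal I(H,F)$. For independent samples this calculation is familiar from source separation [8]. Our main theorem evaluates the information for every design.

**Theorem 3.1.** *Let $F$ be regular and non-normal. There are constants $0<c<C$, depending only on $F$, such that for all $n$ and $k$, and every $k\times n$ matrix $A$ with $H=A^TA\preceq I$,*
$$c\,N(H,F)\le \mathcal I(H,F)\le C\,N(H,F),\qquad c\,N(H,F)\le \mathcal D(H,F)\le C\,N(H,F).$$
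*Moreover, as $\max_iH_{ii}\to0$, uniformly in $n$, $k$ and $A$,*
$$\mathcal I(H,F)=\{1+o(1)\}N(H,F),\qquad \mathcal D(H,F)=\{1+o(1)\}\sum_{r=3}^s\frac{\kappa_r^2T_r}{2\,r!}.$$

*Proof.* See Appendix B. ∎

The next theorem shows that $N$ is the effective sample size for learning the directed graph.

Fix $d\ge1$, $K\ge2$, and a finite set $\mathcal F$ of standardised non-normal laws with all moments finite. Put
$$N=\min_{F\in\mathcal F}N(H,F),\qquad s=\max_{F\in\mathcal F}s(F).$$
For $0<\lambda\le1/2$, consider the networks in which

- each variable has at most $d$ parents and an error law in $\mathcal F$;
- every edge has $|\gamma_{ac}|\ge\lambda$;
- the eigenvalues of $\Sigma$ lie in $[1/K,K]$.

No faithfulness condition is imposed. Let $\mathcal R$ be the minimax probability, over these networks, that an estimator fails to return $\mathcal G$ exactly. Estimators may use all of $x_1,\dots,x_p$. In the residual approach the maximum is also over the effects $b_a$.

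**Theorem 3.2.** *The following hold for both approaches and every design, with positive constants $c$ and $C$ depending only on $d$, $K$ and $\mathcal F$.*

*(a) Let $p\ge2$ and let the laws in $\mathcal F$ be regular. Then $\mathcal R\ge\frac12-C\lambda N^{1/2}$. Conversely, for each $\alpha>0$ there is a $C'$, depending also on $\alpha$ and $p$, such that $\lambda^2N\ge C'$ implies $\mathcal R\le\alpha$.*

*(b) Let $p\ge3$ and $N\ge(\log p)^{s-1}$, and let the laws in $\mathcal F$ be sub-Gaussian. If $\lambda^2N\ge C\log p$, then $\mathcal R\le1/p$.*

*(c) Let $p\ge3$ and $N\ge\log p$. Suppose that, for each law in $\mathcal F$, the function $-(\log f)''$ lies between two positive constants. If $\lambda^2N\le c\log p$, then $\mathcal R\ge1-\exp(-p^{1/2}/12)$.*

*Proof.* See Appendix C. ∎

The laws in (c) are regular and sub-Gaussian. For them, (b) and (c) match whenever $N\ge(\log p)^{s-1}$. They include mixtures of two normal laws that have a common variance and means less than two standard deviations apart.

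The two approaches are thus compared through $N(H_V,F)$ and $N(PP^T,F)$. The lower bounds apply to all estimators. When the effects are unrestricted, the loss of direction information cannot be avoided by choosing a different adjustment.

## 4 Examples

Throughout this section all errors have one regular non-normal law.

### 4.1 Example 1: designs that retain a fixed fraction of the information

Since $H^2\preceq H$, we have $\sum_jH_{ij}^2\le H_{ii}$, and so $T_r\le\operatorname{tr}H$. Since $s$ is even, $T_s\ge\sum_iH_{ii}^s$. Hence
$$c\,\frac{(\operatorname{tr}H)^s}{n^{s-1}}\le N\le C\operatorname{tr}H .$$
Now $\operatorname{tr}H_V\ge\operatorname{tr}PP^T=n-m$. If $m/n$ stays away from one, both approaches therefore have $N$ of order $n$, whatever the design. In this range the favourable assessment of the residual approach in [11] extends, up to constants, to edge directions.

If instead the largest eigenvalue of $QVQ^T$ is bounded, then $\operatorname{tr}H_V\ge cn$. The Bayesian approach then has $N$ of order $n$ for every $m$.

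### 4.2 Example 2: Gaussian designs

Let $Q$ have independent standard normal entries, and use the residual approach with $k=n-m$. Let $r_0$ be the least $r\ge3$ with $\kappa_r\ne0$, and put
$$\nu=k^{r_0}/n^{r_0-1}.$$

We first bound $N$ from above. The entry $H_{11}$ has the $\mathrm{Beta}(k/2,m/2)$ law. Given $H_{11}$, the rest of the first row is uniform on a sphere of squared radius $H_{11}(1-H_{11})$. Thus $EH_{11}^r\le C(k/n)^r$, while $EH_{12}^r$ is zero for odd $r$ and at most $C(k/n^2)^{r/2}$ for even $r$. It follows that
$$EN\le C\{\nu+(k/n)^2\}\le C'(\nu+n^{-2/r_0}).$$

For a lower bound, put $\mu=\sum_iH_{ii}^{r_0}\ge\nu$. If $r_0$ is even, then $T_{r_0}\ge\mu$. If $r_0$ is odd, conjugate $H$ by a diagonal matrix of independent random signs, which does not change its law. Over the signs, $T_{r_0}$ has mean $\mu$ and variance $2\sum_{i\ne j}H_{ij}^{2r_0}\le2\mu$. In both cases $T_{r_0}\ge\nu/2$ with probability at least $1-8/\nu$.

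Fix $p$ and let $n\to\infty$. By Theorem 3.2(a), in probability over the design,
$$\mathcal R\to0\ \text{ if }\ \lambda^2\nu\to\infty,\qquad \mathcal R\ge\tfrac12-o(1)\ \text{ if }\ \lambda^2\nu\to0 .$$
For fixed $\lambda$ the threshold is $n-m\asymp n^{1-1/r_0}$. This is $n^{2/3}$ when $\kappa_3\neq0$, and $n^{3/4}$ for Laplace or logistic errors.

By contrast, covariances are estimable at the rate $k^{-1/2}$ (Appendix C). If $k\to\infty$ below the threshold, the edge in (2) is detected with probability tending to one, but asymptotically its direction can only be guessed.

### 4.3 One-way layouts and the grape-berry design

Suppose that $Q$ indicates groups of sizes $n_1,\dots,n_m$. The residual approach has
$$T_3=\sum_{l}\frac{(n_l-1)(n_l-2)}{n_l},\qquad T_4=\sum_l\frac{(n_l-1)(n_l^2-3n_l+3)}{n_l^2}.$$
The three vineyards in [10] contribute 20, 20 and 10 samples. This gives $T_3=41.4$ and $T_4\approx39.2$, against 47 residual degrees of freedom.

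A layout of $k$ pairs and $n-2k$ singletons has $T_r=0$ for every odd $r$, but $N$ of order $k$. A Gaussian design with the same $n$ and $m$ can have $N\to0$. The residual degrees of freedom therefore do not determine the information about direction.

## 5 Conclusion

For regular errors, the information about edge directions left by either adjustment is determined, up to constants, by finitely many power sums of the entries of $H$. These sums can be computed from the design before any responses are observed. The residual approach loses at most a constant factor while $m/n$ stays away from one. For nearly saturated designs it can lose essentially all information about direction, even though covariances remain estimable. Our lower bounds do not cover errors with infinite Fisher information, such as uniform errors.

## Appendix A

This appendix collects notation and tools. Tensors carry the Euclidean norm. For a random quantity, or a function evaluated at one, $\|\cdot\|$ is the $L^2$ norm.

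Let $v_1,\dots,v_n$ be the columns of $A$, so that $H_{ij}=\langle v_i,v_j\rangle$. For $r\ge3$ put
$$\mathcal T_r=\sum_{i\le n}v_i^{\otimes r}.$$
Then $\|\mathcal T_r\|^2=T_r$, and the $r$th cumulant tensor of $Y$ is $\kappa_r\mathcal T_r$.

Consider any vectors with $\sum v_iv_i^T\preceq I$ and $|v_i|^2\le h\le 1$. For every tensor $B$ of order $j\ge1$,
$$\sum_i\langle v_i^{\otimes j},B\rangle^2\le h^{j-1}\|B\|^2. \tag{4}$$
For $j=1$ this is immediate. For $j\ge2$, the Gram matrix of the $v_i^{\otimes j}$ has absolute row sums at most $h^{j-1}$.

**Appell tensors.** For a random vector $Y$ with a moment generating function near zero, define
$$W_j(y)=\nabla_\omega^j\big\{e^{\langle\omega,y\rangle}/Ee^{\langle\omega,Y\rangle}\big\}\big|_{\omega=0}.$$
Differentiating the generating function gives three facts for $j\ge1$:

- $EW_j(Y)=0$;
- $E\{Y\otimes W_j(Y)\}$ is the cumulant tensor of order $j+1$;
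- $\nabla\langle B,W_j\rangle=jB[W_{j-1}]$ for symmetric $B$, where brackets denote contraction.

If $Y$ has Poincaré constant $c_0$, then $j$ applications of the Poincaré inequality give
$$E\langle B,W_j(Y)\rangle^2\le (j!)^2c_0^{\,j}\|B\|^2. \tag{5}$$
By tensorisation, (1) has Poincaré constant at most $\max(c_F,1)$. This fact, de Bruijn's identity, and concentration for strongly log-concave laws can be found in [4].

We also use two published theorems.

**Marcus, Spielman and Srivastava** [13, Corollary 1.5]. *Suppose that $\sum u_iu_i^T=I$ and $|u_i|^2\le\delta$ for all $i$. For every $M$, the indices can be partitioned into $M$ classes, on each of which $\sum u_iu_i^T\preceq(M^{-1/2}+\delta^{1/2})^2I$.*

For a partition $\mathcal J$ of the modes of a tensor $B$, let $\|B\|_{\mathcal J}$ be the largest inner product of $B$ with a product of unit tensors, one on each block.

**Adamczak and Wolff** [1, Theorem 1.4]. *Let $X$ have independent coordinates with sub-Gaussian norms at most $\sigma$, and let $\varphi$ be a polynomial of degree $q$. For $L\ge2$,*
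$$\{E|\varphi(X)-E\varphi(X)|^L\}^{1/L}\le C_q\sum_{j=1}^q\sigma^j\sum_{\mathcal J}L^{|\mathcal J|/2}\|E\nabla^j\varphi(X)\|_{\mathcal J}.$$

## Appendix B

This appendix proves Theorem 3.1. Step 2 uses a cumulant expansion of the Stein operator, as in Barbour [5], and controls its remainder by repeated Poincaré inequalities, as in Fathi [9]. Gaining derivatives by splitting a sum into independent parts is classical in one dimension [6]. The theorem of [13] allows this to be done in any dimension.

Write the normal part of (1) as a finite sum $\sum_{i>n}v_i\varepsilon_i$, with standard normal $\varepsilon_i$ and with vectors $v_i$ as short as we please. Then
$$Y=\sum_iv_i\varepsilon_i,\qquad \sum_iv_iv_i^T=I.$$
Let $\rho_i=-(f'/f)(\varepsilon_i)$ for $i\le n$, and $\rho_i=\varepsilon_i$ for $i>n$. Put $\xi_i=\varepsilon_i-\rho_i$.

Integration by parts in $\varepsilon_i$ gives $E\{\rho_i\varphi(Y)\}=E\partial_{v_i}\varphi(Y)$. Consequently $g(Y)=E(\sum_{i\le n}v_i\xi_i\mid Y)$. For a vector field $G$, write $G_i=\langle v_i,G\rangle$ and
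$$\mathcal L(G)=E\langle g(Y),G(Y)\rangle=E\{\langle Y,G(Y)\rangle-\operatorname{div}G(Y)\}=\sum_{i\le n}E\{\xi_iG_i(Y)\}.$$
These identities hold for smooth compactly supported $G$ and, by truncation, for polynomial $G$. By density, $\mathcal I^{1/2}$ is the supremum of $\mathcal L(G)/\|G\|$ over smooth compactly supported fields. Scalar test functions $\varphi$ are also smooth and compactly supported.

### Step 1. Bounds on averaged derivatives

Fix $J\ge2$; constants may now depend on $J$. Let $M=4(J+1)$, and choose $0<\delta\le1/4$ with
$$(M^{-1/2}+\delta^{1/2})^2\le M^{-1}+\tfrac12M^{-2}.$$
Take $|v_i|^2\le\delta$ for $i>n$. The set $\mathcal H=\{i\le n:H_{ii}>\delta\}$ satisfies
$$|\mathcal H|\le\delta^{-J}\sum_{i\le n}H_{ii}^J. \tag{6}$$

Replace each $v_i$ with $i\in\mathcal H$ by $\lceil1/\delta\rceil$ copies of $v_i/\lceil1/\delta\rceil^{1/2}$, and partition the resulting vectors by [13]. Let $S_l$ be the sum of outer products over class $l$. Since the $S_l$ add to $I$,
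$$(2M)^{-1}I\preceq S_l\preceq 2M^{-1}I.$$
Let $\Lambda_l$ be the set of indices outside $\mathcal H$ that fall in class $l$. Define
$$\mathcal Z=\{z:\langle S_l^{-1}z,v_i\rangle=0\ \text{ for all } i\in\mathcal H,\ l\le J+1\},\qquad R_l=S_l^{-1}\sum_{i\in\Lambda_l}v_i\rho_i .$$
The subspace $\mathcal Z$ has codimension at most $(J+1)|\mathcal H|$. The vectors $R_1,\dots,R_{J+1}$ are independent and centred, with covariance matrices at most $CI$.

For $z\in\mathcal Z$, the copies contribute nothing to $S_l(S_l^{-1}z)$, so
$$z=\sum_{i\in\Lambda_l}\langle S_l^{-1}z,v_i\rangle v_i.$$
Hence, conditionally on the variables outside $\Lambda_l$,
$$E\,\partial_z\varphi(Y)=E\{\varphi(Y)\langle z,R_l\rangle\}. \tag{7}$$

We also need one derivative in an arbitrary direction. Fix $i\notin\mathcal H$. Let $\Lambda_0$ consist of all original indices, other than $i$, outside $\Lambda_1\cup\dots\cup\Lambda_{J+1}$. Then
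$$S_0=\sum_{j\in\Lambda_0}v_jv_j^T\succeq(1-\tfrac12-\delta)I\succeq \tfrac14I.$$
With $R_0=S_0^{-1}\sum_{j\in\Lambda_0}v_j\rho_j$, equation (7) holds for $l=0$ and every direction in $\mathbb R^k$.

At least $J$ of the sets $\Lambda_1,\dots,\Lambda_{J+1}$ omit $i$. Apply (7) to successive derivatives, using a different set each time, and then apply the Cauchy-Schwarz inequality. For $j\le J$, $z\in\mathcal Z$ and $w\in\mathbb R^k$, this gives
$$\begin{aligned}
\|E\{\partial_z^j\varphi(Y)\mid\varepsilon_i\}\|&\le C|z|^j\|\varphi\|,\\
\|E\{\partial_w\partial_z^j\varphi(Y)\mid\varepsilon_i\}\|&\le C|w||z|^j\|\varphi\|.
\end{aligned}\tag{8}$$
In the same way, for $B\in\mathcal Z^{\otimes j}$,
$$|\langle B,E\nabla^j\varphi(Y)\rangle|=|E\{\varphi(Y)\langle B,R_1\otimes\dots\otimes R_j\rangle\}|\le C\|B\|\|\varphi\|. \tag{9}$$

### Step 2. The upper bound

Let $i\le n$ with $i\notin\mathcal H$. Write $v_i=z_i+w_i$, where $z_i\in\mathcal Z$ and $w_i\perp\mathcal Z$. Put
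$$\begin{aligned}
u_j(t)&=E\,\partial_{z_i}^j\varphi(Y-\varepsilon_iv_i+tv_i),\\
\tilde u_j(t)&=E\,\partial_{w_i}\partial_{z_i}^j\varphi(Y-\varepsilon_iv_i+tv_i),
\end{aligned}$$
so that $u_j'=u_{j+1}+\tilde u_j$.

Let $\pi_l$ be the Appell polynomials of $F$. Taking expectations and norms under $F$, define for $0\le j\le J$
$$\varrho_j=u_j-\sum_{l=0}^{J-1-j}(Eu_{j+l})\,\frac{\pi_l}{l!}.$$
Then $\varrho_J=u_J$. For $j<J$ we have $E\varrho_j=0$ and $\varrho_j'=\varrho_{j+1}+\tilde u_j$. Applying the Poincaré inequality $J$ times gives
$$\|\varrho_0\|\le C\Big(\|u_J\|+\sum_{j<J}\|\tilde u_j\|\Big).$$

Next, $E\{\xi_i\pi_j(\varepsilon_i)\}=E\{\varepsilon_i\pi_j(\varepsilon_i)\}-E\pi_j'(\varepsilon_i)$. This is zero for $j=0,1$, and equals $\kappa_{j+1}$ for $j\ge2$. Since $E\{\xi_i\varphi(Y)\}=E\{\xi_iu_0(\varepsilon_i)\}$, we obtain, using (8),
$$\begin{aligned}
\Big|E\{\xi_i\varphi(Y)\}-\sum_{j=2}^{J-1}\frac{\kappa_{j+1}}{j!}E\partial_{z_i}^j\varphi(Y)\Big|
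&\le C\Big(\|u_J\|+\sum_{j<J}\|\tilde u_j\|\Big)\\
&\le C\big(H_{ii}^{J/2}+|w_i|\big)\|\varphi\|.
\end{aligned}\tag{10}$$

Apply (10) with $\varphi=G_i$. For $i\in\mathcal H$ use instead $|E\xi_iG_i(Y)|\le C\|G_i\|$. We have
$$\sum_{i\le n}\|G_i\|^2\le\|G\|^2,\qquad \sum_i|w_i|^2\le\operatorname{codim}\mathcal Z .$$
Summing over $i$, the Cauchy-Schwarz inequality and (6) give
$$\Big|\mathcal L(G)-\sum_{j=2}^{J-1}\frac{\kappa_{j+1}}{j!}\langle B_j,E\nabla^jG(Y)\rangle\Big|\le C\Big(\sum_{i\le n}H_{ii}^J\Big)^{1/2}\|G\|, \tag{11}$$
where $B_j=\sum_{i\le n,\,i\notin\mathcal H}v_i\otimes z_i^{\otimes j}$.

The tensor $B_j$ is an orthogonal projection of $\mathcal T_{j+1}-\sum_{i\in\mathcal H}v_i^{\otimes(j+1)}$. By (4),
$$\|B_j\|\le T_{j+1}^{1/2}+|\mathcal H|^{1/2}.$$
Applying (9) to each component of $G$, we conclude that
$$\mathcal I\le C\Big(\sum_{r=3}^J\kappa_r^2T_r+\sum_{i\le n}H_{ii}^J\Big).$$
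Take $J=s$. Since $s$ is even, $\sum_iH_{ii}^s\le T_s$. Since $\kappa_s\ne0$, it follows that $\mathcal I\le CN$.

### Step 3. The lower bound

For $3\le r\le s$ take $G^{(r)}=\mathcal T_r[W_{r-1}]$. By Appendix A,
$$E\langle Y,G^{(r)}(Y)\rangle=\kappa_rT_r,\qquad E\operatorname{div}G^{(r)}(Y)=0,\qquad \|G^{(r)}\|^2\le CT_r.$$
Hence $\mathcal I\ge c\kappa_r^2T_r$ for each such $r$, and so $\mathcal I\ge cN$.

### Step 4. The limiting constant

Let $h=\max_iH_{ii}\to0$, where we may assume $h>0$. Take $|v_i|^2\le h$ for $i>n$ as well. For fixed $J$ and small $h$, the set $\mathcal H$ is empty and $\mathcal Z=\mathbb R^k$.

*Lower limit.* Take $G=\sum_{r=3}^s\kappa_rG^{(r)}/(r-1)!$, so that $\mathcal L(G)=N$.

For a symmetric tensor $B$ of order $j$, we can write $\langle B,W_j(Y)\rangle=\langle B',W_j(\varepsilon)\rangle$. Here $\varepsilon$ includes the normal coordinates and has its own Appell tensors. The tensor $B'$ has entries $\langle B,v_{i_1}\otimes\dots\otimes v_{i_j}\rangle$, and $\|B'\|=\|B\|$.

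By (4), the entries of $B'$ with a repeated index have squared sum at most $Ch\|B\|^2$. By (5), they contribute $O(h^{1/2})\|B\|$ in $L^2$. The other entries give a multilinear form with second moment at most $j!\|B\|^2$, and such forms of different degrees are orthogonal. Thus $\|G\|\le\{1+O(h^{1/2})\}N^{1/2}$, and $\mathcal I\ge\{1-o(1)\}N$.

*Upper limit.* We first show that
$$E\{g(Y)g(Y)^T\}\preceq ChI. \tag{12}$$
Since $E\{g(Y)\varphi(Y)\}=\sum_{i\le n}v_iE\{\xi_i\varphi(Y)\}$, it is enough to show that
$$\sum_{i\le n}\{E\xi_i\varphi(Y)\}^2\le Ch\|\varphi\|^2 .$$
The first inequality in (10), with $J=2$, bounds the $i$th term by $CE\chi_i^2$, where $\chi_i=E\{\partial_{v_i}^2\varphi(Y)\mid\varepsilon_i\}$. By (4) and (9),
$$\sum_i(E\chi_i)^2\le Ch\|\varphi\|^2.$$
For each $i$, choose two sets $\Lambda_l,\Lambda_{l'}$ among $\Lambda_1,\Lambda_2,\Lambda_3$ that omit $i$. By (7), there is a function $\phi_i(\varepsilon_i)$ with mean zero and variance one such that
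$$(\operatorname{var}\chi_i)^{1/2}=E\{\varphi(Y)\,\langle v_i,R_l\rangle\langle v_i,R_{l'}\rangle\phi_i(\varepsilon_i)\}.$$
For indices $i$ that share the pair $\{l,l'\}$, the factors multiplying $\varphi(Y)$ are orthogonal, with second moments at most $Ch^2$. There are three pairs, so Bessel's inequality gives $\sum_i\operatorname{var}\chi_i\le Ch^2\|\varphi\|^2$. This proves (12).

Now fix any $M\ge s$. By [13], we can split $Y=Y_1+\dots+Y_M$ into independent sums, each with covariance matrix $\{1+o(1)\}M^{-1}I$ in operator norm. Each $Y_l$, once standardised, has the form (1) with squared column norms at most $2Mh$. The Fisher information matrix of (1) is $I+Egg^T$. By (12), the vector $\tilde R_l=-\nabla\log f_{Y_l}(Y_l)$ therefore has covariance matrix at most $\{1+o(1)\}MI$.

For distinct $l_1,\dots,l_j$,
$$E\nabla^j\varphi(Y)=E\{\varphi(Y)\,\tilde R_{l_1}\otimes\dots\otimes\tilde R_{l_j}\}.$$
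Products belonging to different subsets of $\{1,\dots,M\}$ are orthogonal. Bessel's inequality, applied to each component of $G$, gives
$$\sum_{j=2}^{s-1}\binom Mj M^{-j}\|E\nabla^jG(Y)\|^2\le\{1+o(1)\}\|G\|^2. \tag{13}$$

Finally, use (11) with $J=s+1$. Both $T_{s+1}$ and $\sum_iH_{ii}^{s+1}$ are at most $hT_s$. By (9) and the Cauchy-Schwarz inequality,
$$\mathcal L(G)\le N^{1/2}\Big\{\sum_{j=2}^{s-1}\frac{\|E\nabla^jG(Y)\|^2}{j!}\Big\}^{1/2}+C(hN)^{1/2}\|G\|.$$
Insert (13), let $h\to0$, and then let $M\to\infty$. This gives $\mathcal I\le\{1+o(1)\}N$.

### Step 5. The divergence

Let $Z'$ be an independent standard normal vector. Then $e^{-t}Y+(1-e^{-2t})^{1/2}Z'$ has the form (1), with $e^{-t}A$ in place of $A$. De Bruijn's identity gives
$$\mathcal D(H,F)=\int_0^\infty\mathcal I(e^{-2t}H,F)\,dt.$$
Also
$$\int_0^\infty N(e^{-2t}H,F)\,dt=\sum_{r=3}^s\frac{\kappa_r^2T_r}{2\,r!}.$$
Both statements about $\mathcal D$ now follow from the uniform statements about $\mathcal I$. ∎

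## Appendix C

This appendix proves Theorem 3.2.

### Lower bounds

It suffices to consider the adjusted data. In the Bayesian approach this is because $A$ is invertible. In the residual approach, write the data matrix as $X_0+QB_*$, where $X_0$ is the data matrix without effects and $B_*$ is unrestricted. Give $B_*$ independent $N(0,t^2)$ entries. The data are equivalent to
$$\big(P^TX_0,\ B_*+(Q^TQ)^{-1}Q^TX_0\big).$$
As $t\to\infty$, the total variation distance between this pair and $(P^TX_0,B_*)$ tends to zero, for each of the finitely many networks used below.

Give all variables the law in $\mathcal F$ that attains $N$, and let $\sin\theta=\lambda$. Disjoint unions of the networks (2) and isolated variables belong to the class.

By (3) and Theorem 3.1, the two networks in (2) are within total variation distance $\theta(2\mathcal I)^{1/2}\le C\lambda N^{1/2}$. This proves the lower bound in (a).

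For (c), the vector $Y$ is an orthogonal marginal of a product law whose negative log-density has Hessian between $cI$ and $CI$. The same bounds hold for $-\nabla^2\log f_Y$. The lower one follows from Prékopa's theorem. The upper one holds because the marginal Hessian is a conditional mean Hessian minus a conditional covariance matrix.

Thus $Y$ is strongly log-concave and $g$ is Lipschitz. By concentration, for $q\ge2$ and fixed $u$,
$$\{E|g(Y)|^q\}^{1/q}\le\mathcal I^{1/2}+Cq^{1/2},\qquad \{E|\langle u,Y\rangle|^q\}^{1/q}\le Cq^{1/2}|u|.$$
Take $q=2\log p\le2N$. The independence of $\eta_1$ and $\eta_2$, with Theorem 3.1, gives $(E|U|^q)^{1/q}\le C(qN)^{1/2}$. By (3) and Hölder's inequality, for almost all $t$,
$$\Big|\frac{d}{dt}\mathbb P_t(\mathcal A)\Big|\le C(qN)^{1/2}\,\mathbb P_t(\mathcal A)^{1-1/q}.$$
If the constant $c$ in (c) is small enough, it follows that
$$|\mathbb P_\theta(\mathcal A)^{1/q}-\mathbb P_0(\mathcal A)^{1/q}|\le C\lambda(N/q)^{1/2}\le 0.1.$$
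So $\mathbb P_0(\mathcal A)\ge1/2$ implies
$$\mathbb P_\theta(\mathcal A)\ge\tfrac12(0.85)^q\ge\tfrac12p^{-1/2}.$$
Under a uniform prior on the two directions, every rule therefore errs with probability at least $p^{-1/2}/4$.

Now take $\lfloor p/2\rfloor\ge p/3$ disjoint pairs, with independent uniform directions. No rule orients them all correctly with probability greater than
$$(1-p^{-1/2}/4)^{p/3}\le\exp(-p^{1/2}/12).$$
This proves (c).

### Estimating cumulants

For $w\in\mathbb R^p$ write
$$y=\sum_aw_ay_a=\sum_c\beta_c(w)\eta_c .$$
The map $w\mapsto\beta(w)$ is linear, and $|\beta(w)|^2=w^T\Sigma w$. Put $\mathcal T_2=I$ and $T_2=k$, and note that $T_r\le k$ for all $r$. For $r\ge2$, the $r$th cumulant tensor of $y$ is $\kappa_r(w)\mathcal T_r$, where
$$\kappa_r(w)=\sum_c\kappa_r(F_c)\beta_c(w)^r.$$

Define $\hat\kappa_2(w),\dots,\hat\kappa_s(w)$ successively by
$$\Big\langle\mathcal T_r,\ \nabla_\omega^r\exp\Big\{\langle\omega,y\rangle-\sum_{j=2}^r\frac{\hat\kappa_j(w)}{j!}\langle\mathcal T_j,\omega^{\otimes j}\rangle\Big\}\Big|_{\omega=0}\Big\rangle=0. \tag{14}$$
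The unknown $\hat\kappa_r(w)$ enters only through the term $-T_r\hat\kappa_r(w)$. We set it to zero if $T_r=0$. It is a homogeneous polynomial of degree $r$ in $w$. For $r\le4$ these estimates are variants of the residual statistics in [2, 14].

Let $\zeta_r=T_r^{1/2}\{\hat\kappa_r(w)-\kappa_r(w)\}$. In (14), factor out the exponential containing the true cumulants and expand the other factor. This gives
$$T_r^{1/2}\zeta_r=\langle\mathcal T_r,W_r(y)\rangle+\sum c_{q,j_1,\dots,j_l}\,\zeta_{j_1}\cdots\zeta_{j_l}\,\langle B,W_q(y)\rangle. \tag{15}$$
The sum is over $l\ge1$ and $2\le j_1,\dots,j_l<r$, with $q=r-j_1-\dots-j_l\ge0$. Its coefficients are numerical constants. In each term, $B$ is the contraction of $\mathcal T_r$ with the unit tensors $\mathcal T_{j}/T_{j}^{1/2}$ for $j=j_1,\dots,j_l$. Terms involving some $T_j=0$ are absent.

For $r\geq3$, inequality (4) and the Cauchy-Schwarz inequality show that $\|\mathcal T_r\|_{\mathcal J}\le1$ whenever $\mathcal J$ has at least two blocks. The same is clear for $r=2$. In particular, each $B$ in (15) satisfies
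$$\|B\|\le\min(1,T_r^{1/2}).$$

Suppose that $|w|\le s$.

*Regular errors.* The vector $y$ has a bounded Poincaré constant. By (5), Chebyshev's inequality and induction in (15), the $\zeta_r$ are bounded in probability, uniformly over designs and networks.

*Sub-Gaussian errors.* The vector $y$ is the image, under a linear contraction, of independent variables with bounded sub-Gaussian norms. All expected derivatives of $\langle B,W_q(y)\rangle$ of order below $q$ vanish. By [1] and Markov's inequality, with probability at least $1-Ce^{-L}$ all the terms in (15) satisfy
$$\begin{aligned}
|\langle B,W_q(y)\rangle|&\le CL^{q/2}\|B\|,\\
|\langle\mathcal T_r,W_r(y)\rangle|&\le C\{(LT_r)^{1/2}+L^{r/2}\min(1,T_r^{1/2})\}.
\end{aligned}$$
Induction in (15) first gives $|\zeta_r|\le CL^{r/2}$. Substituting this back gives
$$|\zeta_r|\le C(L^{1/2}+L^{r/2}T_r^{-1/2}). \tag{16}$$

We now make these bounds uniform. Since $\sum_{r\ge3}1/(r-1)!<1$, each variable $a$ has an order $3\le r\le s$ with
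$$\kappa_r(F_a)^2T_r\ge N. \tag{17}$$
For a suitable constant $c_1>0$, all such orders belong to $\mathcal O=\{3\le r\le s:T_r\ge c_1N\}$. In particular $k\ge c_1N$.

Use the symbols $\kappa_r$ and $\hat\kappa_r$ also for the associated symmetric $r$-linear forms. Let $\mathcal W$ be the set of vectors with at most $2d+2$ non-zero entries and $|w|^2\le K$. Consider the event that
$$T_r^{1/2}\,|(\hat\kappa_r-\kappa_r)(u_1,\dots,u_r)|\le\tau\quad\text{for all } r\in\mathcal O\cup\{2\}\text{ and } u_1,\dots,u_r\in\mathcal W. \tag{18}$$
By polarisation, every entry of $\hat\kappa_r-\kappa_r$ is a bounded linear combination of values of the polynomial at signed sums of $r$ coordinate vectors. There are at most $(2p)^r$ such sums, and vectors in $\mathcal W$ have bounded $\ell_1$ norm. A union bound therefore gives the following.

- In case (a), the event (18) has probability at least $1-\alpha$, with $\tau$ a constant depending also on $\alpha$ and $p$.
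- In case (b), it has probability at least $1-1/p$, with $\tau=C(\log p)^{1/2}$. Here we use (16) with $L$ a large multiple of $\log p$, together with $N\ge(\log p)^{s-1}$.

It remains to recover $\mathcal G$ on the event (18), when $\lambda N^{1/2}$ exceeds a large multiple of $\tau$.

### Recovering the graph

As in source separation [8], we look for linear combinations whose cumulant slices have rank one. Consider vectors $w\in\mathcal W$ with at most $d+1$ non-zero entries and $|\hat\kappa_2(w)-1|\le\tau k^{-1/2}$. Call such a vector *accepted* if there is an $r\in\mathcal O$ for which $T_r^{1/2}|\hat\kappa_r(w)|\ge N^{1/2}/2$ and, for all $u,u'\in\mathcal W$,
$$T_r^{1/2}\,\big|\hat\kappa_r(w,\dots,w,u,u')-\hat\kappa_r(w)\,\hat\kappa_2(w,u)\,\hat\kappa_2(w,u')\big|\le C_1\tau. \tag{19}$$
On the event (18), all these forms are bounded on $\mathcal W$. Since $T_r\le k$, we can choose $C_1$ so that replacing the estimates by the true forms changes the left side of (19) by at most $C_1\tau$.

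Let $e_a$ be the $a$th coordinate vector, and put
$$w^{(a)}=\psi_a^{-1/2}\Big(e_a-\sum_{c\in\mathrm{pa}(a)}\gamma_{ac}e_c\Big).$$
Then $\beta(w^{(a)})=e_a$ and $|w^{(a)}|^2\le K$. With the true forms, the left side of (19) vanishes at $w^{(a)}$. By (17) and (18), every $w^{(a)}$ is accepted.

Conversely, let $w$ be accepted with order $r$. Rescale it by a factor $1+O(\tau k^{-1/2})$, so that $\beta=\beta(w)$ is a unit vector. Put
$$\mu_c=T_r^{1/2}\kappa_r(F_c)\beta_c^{\,r-2},\qquad \mu=\sum_c\mu_c\beta_c^2 .$$
Then $|\mu|\ge N^{1/2}/4$. Let $\beta'$ and $\beta''$ be unit vectors that are images of vectors with at most $2d+2$ non-zero entries. Those vectors lie in $\mathcal W$, so (19) gives
$$\Big|\sum_c\mu_c\beta_c'\beta_c''-\mu\langle\beta,\beta'\rangle\langle\beta,\beta''\rangle\Big|\le C\tau. \tag{20}$$

Choose $a$ to maximise $|\mu_a|$, so that $|\mu_a|\ge|\mu|$. Taking $\beta'=\beta''=e_a$ in (20) gives $|\mu|(1-\beta_a^2)\le C\tau$, and hence $\beta_a^2\ge1/2$.

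If $\beta\ne\pm e_a$, next take $\beta'=e_a$, and take $\beta''$ proportional to $\beta-\beta_ae_a$. This is allowed, because $\beta-\beta_ae_a$ is the image of $w-\beta_aw^{(a)}$. The sum in (20) now vanishes, so
$$|\mu|\,|\beta_a|\,(1-\beta_a^2)^{1/2}\le C\tau .$$
Thus $\beta$ is within $C\tau N^{-1/2}$ of $\pm e_a$. Since $\Sigma\succeq K^{-1}I$, every accepted vector is within Euclidean distance $C\tau N^{-1/2}$ of some $\pm w^{(a)}$.

The non-zero entries of $w^{(a)}$ have magnitude at least $\lambda K^{-1/2}$, because $\psi_a\le K$. When $\lambda N^{1/2}$ exceeds a large multiple of $\tau$, thresholding the accepted vectors at $\lambda K^{-1/2}/2$ therefore produces exactly the collection of sets $\{a\}\cup\mathrm{pa}(a)$.

This collection determines $\mathcal G$. Start with no variables placed. At each stage, find a set containing exactly one unplaced variable, and place that variable, with the rest of the set as its parents. The placed variables always form an ancestral set, so such a set exists and must belong to its unplaced variable. This proves the upper bounds in (a) and (b). ∎
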